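\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{booktabs,tabularx,array}
\usepackage{hyperref}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ostar}{\mathcal{O}^{\star}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\UTIL}{\texttt{UTIL}}
\newcommand{\EGAL}{\texttt{EGAL}}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{Connected Allocations with Few Agents: Simpler Proofs for Disjoint Unions and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Connected Allocations with Few Agents}
\institute{}
\maketitle

\begin{abstract}
We consider dividing the vertices of a graph into connected bundles for $n$ agents with non-negative additive valuations, so as to reach a target utilitarian or egalitarian welfare. Bandopadhyay, Datta, Dey, Hota and Sahu showed that fixed-parameter tractability in $n$ passes from a class of connected graphs to its disjoint unions, with overhead $2^{\OO(n\log n)}$. Their proof uses color-coding and perfect hash families. We prove the theorem by counting: each component needs an agent of its own, so there are at most $n^n$ ways to distribute the agents. A standard subset recurrence lowers the overhead to $3^n$, up to polynomial factors, and also applies when items may remain unallocated. Finally, we replace their two matching-based algorithms for trees by one recurrence. This solves both problems in time $\Ostar(3^n)$ when every component is a tree or a cycle.

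\keywords{Fair division \and Connected bundles \and Welfare maximization \and Fixed-parameter tractability}
\end{abstract}

\section{Introduction}

When offices or time slots are shared out, each recipient usually wants a share that hangs together. Bouveret et al.~\cite{bouveret} modeled this requirement by taking the items to be the vertices of a graph and admitting only bundles that induce connected subgraphs. Under this constraint, maximizing either the sum or the minimum of the agents' utilities is \textsf{NP}-hard already on a path~\cite{aumann,kawase}. It is therefore natural to ask what can be done when there are few agents. Bandopadhyay et al.~\cite{source} took up this question for the next two problems.

In both, the input is a graph $G=(V,E)$, a set $N$ of $n$ agents, an additive valuation $u_i\colon V\to\mathbb{Z}_{\ge0}$ for each agent, and an integer $t\ge0$. A \emph{connected allocation} is a partition $(A_i)_{i\in N}$ of $V$ in which every $G[A_i]$ is connected.

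\begin{definition}[\textsc{Connected Utilitarian Graph Welfare}, \UTIL]
Decide whether some connected allocation has $\sum_{i\in N}u_i(A_i)\ge t$.
\end{definition}

\begin{definition}[\textsc{Connected Egalitarian Graph Welfare}, \EGAL]
Decide whether some connected allocation has $\min_{i\in N}u_i(A_i)\ge t$.
\end{definition}

The central result of~\cite{source} is a meta-theorem (Theorem~1 there). It turns an \FPT{} algorithm for a class of connected graphs into one for disjoint unions of such graphs, at the price of a factor $\Ostar(2^{\OO(n\log n)})$. Combined with algorithms for trees, it gives tractability on forests and on unions of cycles (Theorems~2--4 there). We give simpler proofs of these four theorems, relying on no earlier result. The hardness, treewidth and \textsf{XP} results of~\cite{source} are not treated here.

\begin{table}[t]
\centering\small
\caption{The ingredients of the proofs. Here $\Ostar(f(n))$ is the time needed for one component, and $\Ostar$ hides factors polynomial in the input length.}
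\label{tab:summary}
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{2.8cm}l}
\toprule
\textbf{Structure} & \textbf{Proof in~\cite{source}} & \textbf{Proof here} & \textbf{Time here}\\
\midrule
Disjoint unions & Ordered partitions, color-coding, hashing & Counting & $\Ostar(n^nf(n))$\\
 & & or one recurrence & $\Ostar(2^nf(n)+3^n)$\\
Trees & Set partitions and weighted matchings, once per objective & One recurrence for both objectives & $\Ostar(3^n)$\\
Cycles & Guess an agent and her bundle & Delete an edge & $\Ostar(3^n)$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Our contributions}

Table~\ref{tab:summary} compares the two sets of proofs. None of our arguments uses randomness.

\smallskip
\noindent\textbf{Disjoint unions.}
The proof in~\cite{source} splits the agents into groups and uses color-coding~\cite{ayz} to avoid trying every assignment of groups to the $k$ components. However, an allocation covers all vertices, so it can exist only if $k\le n$. Trying every assignment thus already meets the claimed bound (Theorem~\ref{thm:meta}).

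The procedure in~\cite{source} does not check that every component receives a group. Read literally, it solves a relaxed problem in which components may be left out, and there $k$ can exceed $n$. Color-coding is unnecessary for this problem too. Adding one component at a time solves both versions with overhead $\Ostar(3^n)$ (Theorem~\ref{thm:subset}).

\smallskip
\noindent\textbf{Trees, forests and cycles.}
The tree algorithms in~\cite{source} handle all children of a vertex together, by enumerating partitions of the agents and computing a maximum-weight perfect matching for each. We cut a single edge, so the only choices are which agents lie beyond it and whether the owner of the root crosses it. The same recurrence serves both objectives (Theorem~\ref{thm:tree}). It yields time $\Ostar(3^n)$ on any disjoint union of trees and cycles (Theorem~\ref{thm:forest}).

\subsection{Related Work}

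Bouveret et al.~\cite[Theorem~3.4]{bouveret} proved that finding a proportional connected allocation of a tree is \FPT{} in $n$. Their table records the owner of the root of a subtree and the set of other agents served inside it, and they fill it using partitions and matchings. Bandopadhyay et al.~\cite{source} adapted this scheme to the two welfare objectives. We keep these table states and change how the entries are computed. We also share with~\cite{source} the starting observation that a bundle lies within one component.

Aumann, Dombb and Hassidim~\cite{aumann} used dynamic programming over sets of agents for both objectives on an interval. Their utilitarian recurrence takes time $\Ostar(2^n)$ on a path, which is faster than ours in that case. It already distinguishes between continuing a bundle and starting a new one. Kawase, Roy and Sanpui~\cite{kawase} gave further \FPT{} algorithms for paths.

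The two dynamic programming techniques below are classical. Maximizing over all splits of a set, in total time $\OO(3^n)$, appears in Yeh's algorithm for complete set partitioning~\cite{yeh}. Partitioning a tree by attaching one subtree at a time goes back at least to Lukes~\cite{lukes}. In fair division, Chiarelli et al.~\cite{chiarelli} merge tables component by component for conflict graphs. Our contribution is to show that counting and these elementary techniques suffice for the four theorems above.

\section{Preliminaries}

\textbf{Notations.}
Let $[k]=\{1,\dots,k\}$ and $m=|V|$, and assume $m,n\ge1$. A maximum over the empty set is $-\infty$, and so is any sum with a term $-\infty$. Empty bundles may be either allowed or forbidden; our results hold under both conventions. In the \emph{relaxed version} of either problem, the bundles are disjoint and connected but need not cover $V$.

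\smallskip
\noindent\textbf{Parameterized Complexity.}
The notation $\Ostar$ suppresses factors polynomial in the length of the input, with numbers written in binary. A problem is \FPT{} in $n$ if it can be solved in time $\Ostar(f(n))$ for a computable $f$. As usual, $f$ is taken to be non-decreasing.

\smallskip
\noindent\textbf{Scores.}
We write both objectives as sums. For $x\in\mathbb{Z}_{\ge0}\cup\{-\infty\}$, put
\[
\varphi(x)=x\quad\text{for \UTIL},
\qquad\qquad
\varphi(x)=\begin{cases}0&\text{if }x\ge t,\\-\infty&\text{if }x<t\end{cases}
\quad\text{for \EGAL}.
\]
In both cases $\varphi$ is non-decreasing. The \emph{score} of $(A_i)_{i\in S}$ is $\sum_{i\in S}\varphi(u_i(A_i))$. For a nonempty subgraph $H$ of $G$ and $S\subseteq N$, let $\opt(H,S)$ be the largest score of a connected allocation of $H$ to the agents in $S$. In particular, $\opt(H,\emptyset)=-\infty$. Then \UTIL{} asks whether $\opt(G,N)\ge t$, and \EGAL{} asks whether $\opt(G,N)=0$.

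Conversely, a decision algorithm for $H$ yields $\opt(H,S)$ for $S\ne\emptyset$. For \EGAL{} this takes one call. For \UTIL{} it takes polynomially many, by binary search on the threshold between $0$ and $\sum_i u_i(V)$; a negative answer at $0$ means that the value is $-\infty$. If the algorithm returns the optimum, as in the proof in~\cite{source}, no search is needed.

\section{Parameterization by Number of Agents}

We begin with the meta-theorem. Since $n^n=2^{n\log_2 n}$, the following statement gives \cite[Theorem~1]{source}, and it does so for each objective separately.

\begin{theorem}\label{thm:meta}
Let $\mathscr{F}$ be a class of connected graphs on which \UTIL{} (respectively, \EGAL) can be solved in time $\Ostar(f(n))$. Then the same problem can be solved on disjoint unions of graphs from $\mathscr{F}$ in time $\Ostar(n^nf(n))$.
\end{theorem}

\begin{proof}
Let $G_1,\dots,G_k$ be the components of $G$. Every bundle lies within one component, and every component contains a nonempty bundle. Hence, if $k>n$, there is no connected allocation and we answer no.

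Let $k\le n$. A connected allocation of $G$ is obtained precisely by sending each agent to a component and allocating each component among the agents sent there. (An agent with an empty bundle may be sent anywhere.) Scores add, so
\[
\opt(G,N)=\max_{\sigma\colon N\to[k]}\ \sum_{j=1}^{k}\opt\bigl(G_j,\sigma^{-1}(j)\bigr).
\]
There are $k^n\le n^n$ maps $\sigma$, and the algorithm for $\mathscr{F}$ evaluates each sum in time $\Ostar(f(n))$.
\qed\end{proof}

As in~\cite{source}, the members of $\mathscr{F}$ play the role of components. The proof applies unchanged to disconnected members if the decomposition into $G_1,\dots,G_k$ is supplied.

The next theorem improves the running time and covers the relaxed version. Its proof needs no bound on $k$.

\begin{theorem}\label{thm:subset}
Under the hypothesis of Theorem~\ref{thm:meta}, both the problem and its relaxed version can be solved on disjoint unions of graphs from $\mathscr{F}$ in time $\Ostar(2^nf(n)+3^n)$.
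\end{theorem}

\begin{proof}
Compute $g_j(R)=\opt(G_j,R)$ for every component $G_j$ and every $R\subseteq N$, in total time $\Ostar(2^nf(n))$. Let $F_j(S)$ be the best score of the agents in $S$ on $G_1\cup\dots\cup G_j$. Choosing the set $R$ of agents sent to $G_j$ gives
\begin{equation}\label{eq:union}
F_1=g_1,\qquad
F_j(S)=\max_{R\subseteq S}\bigl(F_{j-1}(S\setminus R)+g_j(R)\bigr)\quad(2\le j\le k).
\end{equation}
There are $3^n$ pairs $R\subseteq S\subseteq N$, so $\OO(3^nk)$ arithmetic operations produce the optimum $F_k(N)$.

\smallskip
\noindent\textbf{Relaxed version.}
Use the same recurrence with $g_j(\emptyset)=0$. For $R\ne\emptyset$, the value $g_j(R)$ needs no change, because a partial allocation of the connected graph $G_j$ to $R$ can be completed without lowering its score. Indeed, if all bundles are empty, give $G_j$ to one agent. Otherwise, as long as unallocated vertices remain, one of them is adjacent to a bundle and can be added to it. No utility decreases.
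\qed\end{proof}

The completion argument also shows that the relaxed optimum is the same if only whole components may be left out.

\subsection{One Recurrence for Trees and Forests}

We now supply the algorithm for a single tree, and then pass to cycles and to unions. All finite numbers that it computes are integers between $0$ and $\sum_i u_i(V)$, so each arithmetic operation takes polynomial time.

\begin{theorem}\label{thm:tree}
If $G$ is a tree, then for either objective the values $\opt(G,S)$, for all $S\subseteq N$, can be computed with $\OO(3^nnm)$ arithmetic operations in total.
\end{theorem}

\begin{proof}
For a subtree $T$ with root $r$, an agent $i$ and a set $S\subseteq N\setminus\{i\}$, define
\[
D_T[i,S]=\max\Bigl(u_i(A_i)+\sum_{j\in S}\varphi(u_j(A_j))\Bigr),
\]
where the maximum is over the connected allocations of $T$ to $S\cup\{i\}$ with $r\in A_i$. We do not yet apply $\varphi$ to the utility of $i$, since her bundle may still grow. Applying it afterwards recovers the optimum: for every $S\subseteq N$,
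\begin{equation}\label{eq:close}
\opt(T,S)=\max_{i\in S}\varphi\bigl(D_T[i,S\setminus\{i\}]\bigr).
\end{equation}
To see this, note that some agent owns $r$, that $\varphi$ commutes with maxima, and that $\varphi(x+y)=\varphi(x)+y$ whenever $y$ is a score. The last identity is trivial for \UTIL, and for \EGAL{} it holds because $y\in\{0,-\infty\}$.

\smallskip
\noindent\textbf{A single vertex.}
Here $D_T[i,\emptyset]=u_i(r)$. For $S\ne\emptyset$, the entry is $u_i(r)+\sum_{j\in S}\varphi(0)$ if empty bundles are allowed, and $-\infty$ if they are not.

\smallskip
\noindent\textbf{Cutting an edge.}
Otherwise, delete an edge $rz$ at the root. This leaves a tree $P$ rooted at $r$ and a tree $Q$ rooted at $z$. We claim that
\begin{equation}\label{eq:tree}
D_T[i,S]=\max_{R\subseteq S}\Bigl(D_P[i,S\setminus R]+\max\bigl\{\opt(Q,R),\,D_Q[i,R]\bigr\}\Bigr).
\end{equation}
Take an allocation admitted in the definition of $D_T[i,S]$. The only edge between $P$ and $Q$ is $rz$, and $r\in A_i$, so no other bundle meets both trees. Let $R$ consist of the agents in $S$ whose bundles meet $Q$. The restriction to $P$ is admitted for $D_P[i,S\setminus R]$. If $z\notin A_i$, then $A_i$ misses $Q$, and the restriction to $Q$ is admitted for $\opt(Q,R)$. If $z\in A_i$, it is admitted for $D_Q[i,R]$. Conversely, any such pair of allocations of $P$ and $Q$ combines into one admitted for $D_T[i,S]$; in the second case the edge $rz$ joins the two pieces of $A_i$. In both directions the values add, since $u_i$ is additive. This proves~\eqref{eq:tree}.

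\smallskip
\noindent\textbf{Running time.}
Root $G$ anywhere and recurse, computing the whole tables for $P$ and $Q$ before that for $T$. Each edge is cut once, so $2m-1$ rooted trees arise. For each of them, \eqref{eq:close} and~\eqref{eq:tree} take $\OO(3^nn)$ operations.
\qed\end{proof}

\noindent\textbf{Cycles.}
For a cycle $C$ and $S\subseteq N$, we have
\begin{equation}\label{eq:cycle}
\opt(C,S)=\max_{e\in E(C)}\opt(C-e,S).
\end{equation}
Indeed, a connected allocation of the path $C-e$ is also one of $C$. Conversely, a connected allocation of $C$ stays connected when we delete an edge whose ends have different owners. If there is no such edge, one agent owns all of $C$ and any edge may be deleted.

Combining these recurrences gives \cite[Theorem~4]{source} with a single-exponential bound.

\begin{theorem}\label{thm:forest}
Both \UTIL{} and \EGAL, as well as their relaxed versions, can be solved with $\OO(3^nnm)$ arithmetic operations on forests, and with $\OO(3^nnm^2)$ arithmetic operations on graphs in which every component is a tree or a cycle.
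\end{theorem}

\begin{proof}
Let the component $G_j$ have $m_j$ vertices. By Theorem~\ref{thm:tree} and~\eqref{eq:cycle}, all values $\opt(G_j,R)$ are found with $\OO(3^nnm_j)$ operations if $G_j$ is a tree, and with $\OO(3^nnm_j^2)$ if it is a cycle. Combining them by~\eqref{eq:union}, for either version, takes $\OO(3^nk)$ more. The bounds follow from $\sum_j m_j=m$ and $k\le m$.
\qed\end{proof}

\end{document}
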